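# A SIX-VERTEX PROOF OF QUEYRANNE'S THEOREM ON THE ALGORITHM "CAPACITY"

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The maximum flow algorithm Capacity always augments along a path of largest capacity. Queyranne proved that it may run forever when the capacities are real, that its flows nevertheless converge to a maximum flow, and that it may need on the order of $|A|\log\bar c$ iterations on integer networks with $|A|$ arcs and average capacity $\bar c$. We give a simpler proof of these results. Non-termination and the integer lower bound both follow from one induction step on a network with six vertices and twelve arcs, some of them parallel. No ties arise in this induction, and no capacities are rounded.

**Key words.** Maximum flow, Augmenting paths, Non-termination, Worst-case analysis.

## 1. Introduction

Let $N=(V,A,c)$ be a finite directed network with source $s$, sink $t$ and positive real capacities $c$, whose average is $\bar c$. Parallel arcs are permitted. A *feasible flow* is a function $f$ on $A$ with $0\le f\le c$ that is conserved at all vertices other than $s$ and $t$. Its *value* $v(f)$ is the net flow out of $s$.

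The *augmenting network* of $f$ contains each arc $a$ as a *direct* arc of capacity $c(a)-f(a)$, and its opposite as a *reverse* arc of capacity $f(a)$. Arcs of capacity zero are omitted. An *augmenting path* is an $(s,t)$-path in this network that repeats no vertex, and its capacity is the least capacity of its arcs. Augmenting along the path adds this amount to $f$ on the direct arcs and subtracts it on the reverse arcs.

The algorithm Capacity of Edmonds and Karp [1] augments along a path of largest capacity for as long as an augmenting path exists. For integer data they bounded the number of iterations by $O(|V|^2(\log|V|+\log\bar c))$ when there are no parallel arcs. Queyranne [4] showed that with real data the algorithm need not stop, although it converges, and that the bound for integer data is attained.

Queyranne's network has eight vertices and nineteen arcs. Its analysis passes through a three-way tie and then a cycle of three different augmentations. For the integer case he rounds the capacities and controls the resulting errors in an appendix. We know of no later simplification of this proof.

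If an adversary may choose the paths, non-termination goes back to Ford and Fulkerson [2], and Zwick [5] found the smallest examples. Our network combines two earlier ideas:

- Its central square, with four rotating paths governed by the root of $r+r^3=1$, comes from Zwick's eight-arc example; see also [3].
- Giving each auxiliary arc a capacity equal to the total flow it will later carry is Queyranne's device.

What we add is that, with two such arcs at each corner of the square, Capacity is forced to make the adversary's choices. All iterations after the first are then checked at once. The check uses only a linear recurrence, so it applies unchanged to integers.

Section 2 contains this argument. Section 3 proves convergence, and Section 4 gives matching upper and lower bounds for integer capacities.

## 2. A small bad network for Capacity

Let $q$ be a positive integer or $\infty$. Take a strictly decreasing sequence of positive numbers $y_0,y_1,\dots,y_{q+6}$ (an infinite sequence if $q=\infty$) such that

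$$y_k=y_{k+1}+y_{k+3},\tag{1}$$

and put $x_k=y_k-y_{k+4}$. Relations between terms are meant wherever the terms are defined. By linearity $x$ also satisfies (1). Moreover $x_k=y_{k+1}+(y_{k+3}-y_{k+4})$, so

$$y_k>x_k>y_{k+1}.\tag{2}$$

The network $N(y)$ has vertices $s,t,1,2,3,4$. Four arcs form the sides of a square:

$$e_1=(1,2),\qquad e_2=(3,2),\qquad e_3=(3,4),\qquad e_4=(1,4).$$

Each side $e_i$ has two *outer* arcs of its own: $a_i$ from $s$ to the tail of $e_i$, and $b_i$ from the head of $e_i$ to $t$. Subscripts of arcs, and the names of the four corners, are read modulo 4.

```
        a1,a4           e1           b1,b2
    s ========>  1  --------->  2  ========> t
                 |              ^
              e4 |              | e2
                 v              |
    t <========  4  <---------  3  <======== s
        b3,b4           e3           a2,a3
```

*Figure 1: The network $N(y)$, with $s$ and $t$ each drawn twice.*

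The capacities are as follows.

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $c(e_i)$ | $x_2$ | $x_0$ | $x_0$ | $x_1$ |
| $c(a_i)=c(b_i)$ | $y_1$ | $y_2$ | $y_3+x_0$ | $y_4$ |

Let $P_0$ be the path $a_3,e_3,b_3$. For $k\ge1$, let $P_k$ be the path that enters by $a_k$, follows the three sides other than $e_k$, and leaves by $b_k$. It uses $e_{k+1}$ and $e_{k+3}$ as direct arcs and $e_{k+2}$ in reverse. We number the iterations from 0.

**Lemma 1.** *Start Capacity on $N(y)$ from the zero flow. For each integer $k$ with $0\le k\le q$, iteration $k$ takes place, and its unique augmenting path of largest capacity is $P_k$, with capacity $x_k$.*

*Proof.* Initially $P_0$ has capacity $x_0$. There are no reverse arcs, so every other path uses an outer arc different from $a_3$ and $b_3$, and has capacity at most $y_1<x_0$. Augmenting along $P_0$ produces the first row of Table 1 with $k=1$.

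| | $e_k$ | $e_{k+1}$ | $e_{k+2}$ | $e_{k+3}$ | $a_k,b_k$ | $a_{k+1},b_{k+1}$ | $a_{k+2},b_{k+2}$ | $a_{k+3},b_{k+3}$ |
|---|---|---|---|---|---|---|---|---|
| before | $x_{k+1}$ | $x_{k-1}$ | $0$ | $x_k$ | $y_k$ | $y_{k+1}$ | $y_{k+2}$ | $y_{k+3}$ |
| after | $x_{k+1}$ | $x_{k+2}$ | $x_k$ | $0$ | $y_{k+4}$ | $y_{k+1}$ | $y_{k+2}$ | $y_{k+3}$ |

*Table 1: Remaining capacities $c-f$ before and after iteration $k\ge1$.*

Suppose that the iterations before $k$ were as claimed and led to the first row. The arc $e_{k+2}$ received $x_{k-1}$ units in the previous iteration, so its reverse has capacity at least $x_{k-1}$. By (2), the capacity of $P_k$ is therefore $x_k$, attained at $e_{k+3}$.

A path that uses an outer arc different from $a_k$ and $b_k$ has capacity at most $y_{k+1}<x_k$. A path through $a_k$ and $b_k$ has only two ways round the square. One gives $P_k$, and the other is $e_k$, with capacity $x_{k+1}<x_k$. Hence Capacity selects $P_k$.

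Since $x_{k-1}-x_k=x_{k+2}$ and $y_k-x_k=y_{k+4}$, the augmentation produces the second row. This is the first row with $k+1$ in place of $k$. ∎

**Theorem 2.** *There is a network with six vertices, twelve arcs and real capacities on which Capacity, started from the zero flow, never meets a tie and never stops.*

*Proof.* Let $r\in(0,1)$ satisfy $r+r^3=1$. Apply Lemma 1 with $y_k=r^k$ and $q=\infty$. ∎

If parallel arcs are unwanted, the outer arcs can be subdivided without affecting the run.

## 3. Convergence to a maximum flow

Here we use the cut argument of Edmonds and Karp [1], which needs no decomposition of flows into paths.

**Theorem 3.** *On any network, and from any feasible flow, Capacity either stops at a maximum flow or produces flows that converge to one.*

*Proof.* Let $f_k$ be the flow before iteration $k$. Let $\delta_k$ be the largest capacity of an augmenting path for $f_k$, or 0 if there is none. Let $S$ be the set of vertices reachable from $s$ in the augmenting network through arcs of capacity greater than $\delta_k$. Then $t\notin S$, and every feasible flow $g$ satisfies

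$$v(g)-v(f_k)=\sum_{a\text{ leaves }S}\bigl(g(a)-f_k(a)\bigr)+\sum_{a\text{ enters }S}\bigl(f_k(a)-g(a)\bigr)\le |A|\,\delta_k,\tag{3}$$

because each term is at most $\delta_k$ by the choice of $S$.

If the algorithm stops at $f_k$, then $\delta_k=0$ and $f_k$ is maximum. Otherwise $\sum\delta_k$ converges, since the flow values are bounded. As $|f_{k+1}(a)-f_k(a)|\le\delta_k$ for every arc, the flows converge to a feasible flow. This limit is maximum by (3), since $\delta_k\to0$. ∎

The proof also allows infinite capacities if some $(s,t)$-cut has finite capacity. If no such cut exists, the first path selected has infinite capacity.

## 4. The worst case for integer capacities

**Corollary 4** (cf. Edmonds and Karp [1]). *With integer capacities and an integer initial flow, Capacity stops within $\lceil |A|(1+\ln\bar c)\rceil$ iterations.*

*Proof.* The gap between the maximum value and the current value is initially at most $|A|\bar c$. By (3), each iteration multiplies it by at most $1-1/|A|\le e^{-1/|A|}$. After $\lceil|A|\ln\bar c\rceil$ iterations it is at most $|A|$, and each further iteration lowers it by at least 1. ∎

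For the lower bound, fix a finite $q\ge1$, set

$$(y_{q+4},y_{q+5},y_{q+6})=(3,2,1),$$

and compute the earlier terms from (1). This gives the strictly decreasing integer sequence $\dots,28,19,13,9,6,4,3,2,1$. Write $N^q$ for the resulting network $N(y)$. By Lemma 1, Capacity needs at least $q+1$ iterations on $N^q$.

Since $2y_{k+3}\le y_k\le2y_{k+1}$, the total capacity of $N^q$ is $2^{\Theta(q)}$. It remains to combine copies of $N^q$. Part (ii) below adapts Queyranne's replacement of arcs by complete bipartite graphs. Like his Proposition 5, it depends on how ties are resolved.

**Proposition 5.** *For all integers $p,q\ge1$, the following networks exist, each with integer capacities and with $1+\log\bar c=\Theta(q)$:*

*(i) a network with $12p$ arcs on which every run of Capacity from the zero flow takes at least $p(q+1)$ iterations;*

*(ii) a network with $12p+2$ vertices and $12p^2+8p$ arcs, no two parallel, on which some run of Capacity from the zero flow takes at least $p^2(q+1)$ iterations.*

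*Proof.* (i) Take $p$ copies of $N^q$ that share only $s$ and $t$. Each selected path lies in one copy and has largest capacity there. The algorithm stops only when no copy has an augmenting path. It thus performs a complete run in each copy.

(ii) Subdivide each outer arc of $N^q$ at a new midpoint, giving both halves the old capacity. The twelve vertices other than $s$ and $t$ now form four layers: the midpoints of the $a_i$, then $\{1,3\}$, then $\{2,4\}$, then the midpoints of the $b_i$.

Take one copy for each $(\alpha,\beta)\in\{1,\dots,p\}^2$. In that copy, rename a vertex $u$ as $(u,\alpha)$ in the first and third layers, and as $(u,\beta)$ in the second and fourth. Identify vertices with the same name. The ends of an arc between two layers determine its copy, so parallel arcs occur only at $s$ and $t$. Merge these, adding their capacities. The network has the stated size, and its total capacity $p^2\,2^{\Theta(q)}$ gives the estimate of $\bar c$.

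For $k=0,\dots,q$, let phase $k$ send $x_k$ units along $P_k$ in each copy in turn. This is feasible by Lemma 1. It is a run of Capacity provided that no augmenting path has capacity greater than $x_k$ during phase $k$. To verify this, use the following cuts of $N^q$.

| phase | source side | arcs leaving it |
|---|---|---|
| $k=0$ | $\{s,1,3\}$ | $e_1,e_2,e_3,e_4$ |
| $k$ odd | $\{s,k\}$ | $e_k,e_{k+3},a_{k+1},a_{k+2}$ |
| $k>0$ even | all vertices but $k$ and $t$ | $e_k,e_{k+3},b_{k+1},b_{k+2}$ |

No arc enters the source side. Each arc leaving it has remaining capacity at most $x_k$, both before and after iteration $k$. For $k=0$ this holds because $c(e_i)\le x_0$, and for $k\ge1$ it is read from Table 1.

Take this cut in all copies, with the midpoints of the $a_i$ on the source side and those of the $b_i$ on the sink side. No merged arc crosses it. Throughout phase $k$, it therefore bounds the capacity of every augmenting path by $x_k$. ∎

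In both parts the number of iterations is $\Omega(|A|(1+\log\bar c))$, which matches Corollary 4. When $q\ge\log p$ we have $\log|A|=O(q)$, so the number is also $\Omega(|A|(\log|A|+\log\bar c))$, the form given in [4]. In the same range, the run in part (ii) takes $\Omega(|V|^2(\log|V|+\log\bar c))$ iterations, matching the bound of Edmonds and Karp.
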